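# Second-order expressions for random projections: Optimal rates beyond the stable rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The average performance of many sketching algorithms is determined by the expected projection onto the orthogonal complement of a sketched row space. Dereziński, Liang, Liao and Mahoney approximated this matrix by a ridge-type surrogate, with relative error $O(1/\sqrt r)$ when the sketch size $k$ is below the stable rank $r$. For sketches with i.i.d. sub-gaussian entries, we show that the error is $O(1/r)$ and that this rate is optimal. The bound extends to every spectrum and every sketch size below the rank, with $r$ replaced by an effective rank $r_k\ge r-k$ and with an additive term exponentially small in $r_k$. We also compute the leading error term in closed form. It depends on the skewness and kurtosis of the entries and on the ridge leverage scores of the data, and including it reduces the error to $O(r_k^{-3/2})$. If the rows are only assumed to satisfy the Hanson–Wright inequality, the square-root rate cannot be improved.

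## 1 Introduction

Sketching replaces an $m\times n$ matrix $A$ by $SA$, where $S$ is a random $k\times m$ matrix with few rows. The randomized SVD, the Nyström method and sketch-and-project solvers all use the sketch through the projection $P=(SA)^\dagger SA$ onto its row space. Their average behavior is described by the expectation of the *residual projection* $P_\perp=I-P$.

Dereziński, Liang, Liao and Mahoney [DLLM20] proposed the surrogate

$$\bar P_\perp=(\gamma A^\top A+I)^{-1},\qquad\text{with }\gamma>0\text{ such that }\operatorname{tr}\bar P_\perp=n-k. \tag{1}$$

Let $r=\|A\|_F^2/\|A\|^2$ be the stable rank. For i.i.d. sub-gaussian entries and a fixed ratio $r/k>1$, they proved

$$(1-\epsilon)\bar P_\perp\preceq \mathbb E[P_\perp]\preceq(1+\epsilon)\bar P_\perp \tag{2}$$

with $\epsilon=O(1/\sqrt r)$. They conjectured that the restriction $k<r$ can be lifted. In this paper we lift it, find the true order of the error, and compute its leading term.

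### 1.1 Main result

Throughout, $1\le k<\operatorname{rank}A$, and $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. Put

$$\bar P=I-\bar P_\perp,\qquad T=\bar P\bar P_\perp,\qquad N=\operatorname{tr}T,\qquad \beta=\|\bar P\|,\qquad r_k=N/\beta .$$

We call $r_k$ the *effective rank* at sketch size $k$. The eigenvalues of $\bar P$ are $p_i=\gamma\sigma_i^2/(1+\gamma\sigma_i^2)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$. Summing $p_i\ge\beta\sigma_i^2/\sigma_1^2$ and $p_i(1-p_i)\ge(1-\beta)p_i$ gives

$$k\ge\beta r,\qquad N\ge(1-\beta)k,\qquad r_k\ge r-k. \tag{3}$$

The effective rank can be far larger than $r$. Under polynomial spectral decay, for example, $r$ is bounded while $r_k$ is of order $k$.

To describe the leading error term, let

$$G=\sqrt\gamma\,A\bar P_\perp,\qquad H=\gamma A\bar P_\perp A^\top,\qquad \mu_i=H_{ii}/k .$$

Then $G^\top G=T$, and $\mu\in\mathbb R^m$ is the probability vector of ridge leverage scores. For a symmetric $m\times m$ matrix $W$, define

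$$\langle W\rangle=G^\top WG-\frac{\operatorname{tr}(G^\top WG)}{N}\,T .$$

Note that $\langle I\rangle=0$ and $\pm\langle W\rangle\preceq2\|W\|T$. For an entry $x$ of $S$ with mean zero and variance one, write $\kappa_3=\mathbb Ex^3$ and $\kappa_4=\mathbb Ex^4-3$. The correction to the surrogate is

$$\Gamma=\Big\langle \frac HN+V\Big\rangle,\qquad V=\kappa_4\operatorname{Diag}(\mu)-2\kappa_3^2\,\mu\mu^\top. \tag{4}$$

**Theorem 1.** *Let $S$ have i.i.d. entries with mean zero, variance one and sub-gaussian norm at most $K$. There are $C,c>0$, depending only on $K$, such that for every $A$ and every $1\le k<\operatorname{rank}A$,*

$$\mathbb E[P_\perp]=\bar P_\perp+\Gamma+\Delta,\qquad \pm\Gamma\preceq\frac{C}{r_k}\,T,\qquad \pm\Delta\preceq\frac{C}{r_k^{3/2}}\,T+Ce^{-cr_k}I .$$

In the setting of [DLLM20], this squares the error bound.

**Corollary 1.** *For $S$ as in Theorem 1, if $r\ge\rho k$ for some $\rho>1$, then (2) holds with $\epsilon=C_{\rho,K}\,k/r^2\le C_{\rho,K}/r$.*

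Theorem 1 strengthens (2) in three ways.

1. **Rate.** The error of the surrogate is $O(1/r_k)$, which is optimal for every entry distribution (Section 4). The corrected surrogate $\bar P_\perp+\Gamma$ is more accurate still, and it distinguishes Gaussian from Rademacher sketches.
2. **Range.** No relation between $k$ and $r$ is needed, and nothing is assumed about the singular vectors or the condition number. The bound is informative once $r_k$ is large.
3. **Error measure.** We have both $T\preceq\bar P_\perp$ and $T\preceq\bar P$, so the error is relative for $P_\perp$ and $P$ at once. The additive term disappears after conditioning on an event of probability at least $1-e^{-cr_k}$ (Theorem 2). Without conditioning, such a term is necessary for discrete sketches.

### 1.2 Low-rank approximation

Since $\|A-AP\|_F^2=\operatorname{tr}(A^\top AP_\perp)$, Theorem 1 refines the prediction $k/\gamma$ of [DLLM20].

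**Corollary 2.** *In the setting of Theorem 1, let $W=H/N+V$ and $\tau=\operatorname{tr}(HW)-\frac kN\operatorname{tr}((H-H^2)W)$. Then $|\tau|\le Ck/r_k$ and*

$$\Big|\,\mathbb E\|A-AP\|_F^2-\frac{k+\tau}{\gamma}\Big|\le\frac{C}{r_k^{3/2}}\cdot\frac k\gamma+Ce^{-cr_k}\|A\|_F^2 .$$

Taking $A$ to be the square root of a kernel matrix gives the same formula for the trace norm error of the sketched Nyström method. Section 3 evaluates $\tau$ under polynomial decay.

### 1.3 Randomized iterative optimization

The generalized Kaczmarz method solves $Ax=b$ by projecting the current iterate onto $\{x:SAx=Sb\}$, with a fresh sketch at each step. If the solution is unique, each step multiplies the mean squared error by at most $1-\lambda_{\min}(\mathbb E[P])$ [GR15]. The lower bound needed here holds with no additive term.

**Corollary 3.** *In the setting of Theorem 1, $\mathbb E[P]\succeq(1-C/r_k)\bar P$. In particular, if $A$ has full column rank, then*

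$$\lambda_{\min}(\mathbb E[P])\ge\Big(1-\frac C{r_k}\Big)\frac{\gamma\sigma_{\min}^2}{1+\gamma\sigma_{\min}^2}.$$

### 1.4 Related work

The closest successor of [DLLM20] is the work of Dereziński and Rebrova [DR24]. Their Theorem 3.8 approximates $\mathbb E[P]$ with relative error $O(1/\sqrt r)$, with $\gamma$ defined through an expected approximation error. It requires $r$ to exceed a constant multiple of both $k$ and the logarithm of the condition number. For Gaussian sketches, they also bound $\lambda_{\min}(\mathbb E[P])$ from below for a wider range of $k$.

LeJeune et al. [LPJ+24] give asymptotic equivalents of the sketched pseudoinverse for bounded spectra. For the Frobenius error of Gaussian sketches, an asymptotically exact formula is in [AGH25] and sharp worst-case bounds are in [EW26]. Yang [Yan26] compares other sketches with Gaussian ones when the singular vectors are random.

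Dimension-free resolvent equivalents were developed for ridge regression in [CM24, MS24]. For recent rates in the proportional regime, see [SD26]. These works bound the distance to a leading-order equivalent. Bias terms for *traces* of resolvents, with bounded covariance and proportional dimensions, were computed by Bai and Silverstein [BS04] and, for a general fourth cumulant, by Najim and Yao [NY16]. Those are the nearest precedents for $\Gamma$. We know of no earlier expansion of $\mathbb E[P_\perp]$ to this order in the semidefinite ordering.

Our proof borrows several ideas. Exposing the rows one at a time while moving a regularization parameter, so as to obtain an approximate martingale, is the strategy of Cheng and Montanari [CM24]. It is related to the barrier method of [BSS12]. Measuring bias conditionally on a likely event follows [DLDM21], and Lemma 6 uses the splitting of the spectrum from [HMT11]. What we add is an exact re-solving of (1) after each row, a corrector that cancels the resulting drift, and a nearly conserved quantity that replaces the stable rank assumption.

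## 2 Second-order analysis of the residual projection

Our technical result also covers the more general row model of [DLLM20].

**Definition 1.** A random vector $s\in\mathbb R^m$ with $\mathbb E[ss^\top]=I$ is *$K$-Hanson–Wright* if, for all $m\times m$ matrices $B$ and all $t>0$,

$$\Pr\{|s^\top Bs-\operatorname{tr}B|\ge t\}\le2\exp\Big(-\min\Big\{\frac{t^2}{K^4\|B\|_F^2},\frac{t}{K^2\|B\|}\Big\}\Big).$$

The rows in Theorem 1 are $O(K)$-Hanson–Wright [RV13].

**Theorem 2.** *Let $S$ have i.i.d. mean-zero $K$-Hanson–Wright rows. There are $C,c>0$, depending only on $K$, such that if $r_k\ge C$, then some event $\mathcal E$ with $\Pr(\mathcal E)\ge1-e^{-cr_k}$ satisfies*

$$\pm\big(\mathbb E[P_\perp\mid\mathcal E]-\bar P_\perp\big)\preceq Cr_k^{-1/2}\,T. \tag{5}$$

*If moreover the entries of $S$ are as in Theorem 1, then*

$$\pm\big(\mathbb E[P_\perp\mid\mathcal E]-\bar P_\perp-\Gamma\big)\preceq Cr_k^{-3/2}\,T. \tag{6}$$

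### 2.1 Proof sketch of Theorem 2

The complete proof is in Appendix A. It has three steps.

**Step 1.** Let $P_t$ project onto the span of the first $t$ rows of $SA$. What remains is a sketch of size $j=k-t$ of the matrix $A_t=A(I-P_t)$. Let $R_t$ be the surrogate (1) for this smaller problem. Then $\Phi_t=R_t-P_t$ moves from $\Phi_0=\bar P_\perp$ to $\Phi_k=P_\perp$, and each increment involves one new random vector.

**Step 2.** We expand an increment in the parameter $\eta=\beta/j$ of the current problem. Its mean is $\langle H\rangle/j^2+\langle V\rangle/j$ to leading order. The correction (4) of the current problem changes on average by the opposite amount. The sum of the two therefore has drift only $O(\eta^{3/2})\,T/N$.

**Step 3.** The quantities $T/N$ and $1/N-1/j$ are also approximate martingales. The second one lets us show that $\eta\le\min\{1/j,\,C/r_k\}$ throughout, with high probability. The first one lets us sum the drifts.

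### 2.2 Proofs of Theorem 1 and its corollaries

*Theorem 1.* We have $\|H\|/N=1/r_k$ and $\|\mu\|^2\le\max_i\mu_i\le\beta/k\le1/r_k$. This gives the bound on $\Gamma$. For large $r_k$, the bound on $\Delta$ follows from (6) and

$$\|\mathbb E[P_\perp]-\mathbb E[P_\perp\mid\mathcal E]\|\le\Pr(\mathcal E^c).$$

For bounded $r_k$, it holds after enlarging $C$, because $\|\Gamma\|\le C\beta\|T\|/N\le C$. ∎

*Corollary 1.* By (3), $T\preceq(k/r)\bar P_\perp$, $I\preceq\frac{\rho}{\rho-1}\bar P_\perp$ and $r_k\ge(1-1/\rho)r$. Substitute these into Theorem 1. ∎

*Corollary 2.* Multiply the expansion by $\gamma A^\top A$ and take traces. We have $\gamma\operatorname{tr}(A^\top A\bar P_\perp)=k$ and $\gamma GA^\top AG^\top=H^2$. Hence $\gamma\operatorname{tr}(A^\top AT)=\operatorname{tr}H^2=k-N\le k$. Since $GG^\top=H-H^2$,

$$\gamma\operatorname{tr}(A^\top A\Gamma)=\operatorname{tr}(H^2W)-\tfrac{k-N}{N}\operatorname{tr}((H-H^2)W)=\tau.\qquad∎$$

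*Corollary 3.* The claim is trivial if $r_k\le C$. Otherwise, combine $\mathbb E[P]\succeq\Pr(\mathcal E)\,\mathbb E[P\mid\mathcal E]$ with (6), the bound on $\Gamma$, and $T\preceq\bar P$. ∎

## 3 Explicit formulas under known spectral decay

The formulas of [DLLM20] for decaying spectra were supported by experiments when $k>r$. We can now treat that range rigorously. In this section $n$ is sufficiently large in terms of $k$ and the decay rate.

### 3.1 Exponential spectral decay

Let $\sigma_i^2=a^{i-1}$ with $0<a<1$. Then

$$p_i-p_{i+1}=(a^{-1}-1)\,p_{i+1}(1-p_i)\le(a^{-1}-1)\,p_{i+1}(1-p_{i+1}).$$

Summing over $i$ gives $r_k\ge\frac a{1-a}(1-p_n/p_1)\ge\frac{a}{2(1-a)}$. For $a$ close to one and $S$ as in Theorem 1, (6) therefore yields

$$\mathbb E\big[\|A-AP\|_F^2\mid\mathcal E\big]=\big(1+O(1-a)\big)\,k/\gamma,$$

uniformly in $k$.

### 3.2 Polynomial spectral decay

**Corollary 4.** *Let $A$ be diagonal with $\sigma_i^2=i^{-b}$, where $b>1$, and let $I_b=(\pi/b)/\sin(\pi/b)$. For $S$ as in Theorem 1,*

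$$\mathbb E\|A-AP\|_F^2=I_b^{\,b}\,k^{1-b}\Big(1+\frac{\kappa_4(1-1/b)-1}{2k}+O_{b,K}(k^{-3/2})\Big).$$

The formula $I_b^{\,b}\,k/(k+\frac12)^b$ of [DLLM20] thus has the right leading constant. Its relative lower-order term is $-b/(2k)$, whereas the true term for a Gaussian sketch is $-1/(2k)$ for every $b$.

*Proof.* For fixed $k$, the quantities in Corollary 2 converge as $n\to\infty$, so we compute with infinite sums. Write $p_i=f(i/y)$, where $f(x)=1/(1+x^b)$ and $y=\gamma^{1/b}$. The integrals of $f$, $f^2$ and $f^3$ over $(0,\infty)$ are

$$I_b,\qquad(1-\tfrac1b)I_b,\qquad(1-\tfrac1b)(1-\tfrac1{2b})I_b.$$

As $f''$ is integrable, the trapezoidal rule gives $k+\frac12=yI_b+O(1/y)$. Hence

$$1/\gamma=I_b^{\,b}k^{-b}\big(1-\tfrac b{2k}+O(k^{-2})\big).$$

Comparing sums with integrals in the same way,

$$\operatorname{tr}H^2=(1-\tfrac1b)k+O(1),\qquad N=\tfrac kb+O(1),\qquad\operatorname{tr}(H^2-H^3)=(1-\tfrac1b)\tfrac k{2b}+O(1).$$

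In particular, $r_k\ge N\ge ck$. Since $H$ is diagonal, $W=(1/N+\kappa_4/k)H-2\kappa_3^2\mu\mu^\top$. The rank-one part contributes $O(\|\mu\|^2)=O(1/k)$ to $\tau$. Therefore $\tau=\frac12(b+\kappa_4)(1-\frac1b)+O(1/k)$, and Corollary 2 finishes the proof. ∎

## 4 Optimality of the bounds

**Proposition 1.** *The following hold for all large $k$.*

*(a) For every entry distribution allowed in Theorem 1, there is a matrix with $r=5k/4$ and $\|\mathbb E[P_\perp]-\bar P_\perp\|\ge c/r$.*

*(b) For $A=I_{2k}$, there are i.i.d. mean-zero Hanson–Wright rows, with an absolute constant $K$, such that $\|\mathbb E[P_\perp]-\bar P_\perp\|\ge c/\sqrt r$.*

*(c) For Rademacher sketches, the additive term in Theorem 1 cannot be replaced by $e^{-C'r_k}I$ with $C'$ a large absolute constant.*

*Proof.* (a) Take a $2k\times2k$ diagonal matrix whose squared entries are $2$ and $1/2$, each $k$ times. Let $A$ consist of $z$ stacked copies of it, divided by $\sqrt z$. Then $\gamma=1$, $p_i\in\{2/3,1/3\}$, $N=4k/9$ and $r_k=2k/3$. Since $G^\top HG=T\bar P$, the eigenvalues of $\langle H\rangle/N$ are $\pm1/(12k)$. Also $\|V\|\le C/(zk)$. For a large constant $z$, we get $\|\Gamma\|\ge1/(24k)$, while $\|\Delta\|=O(k^{-3/2})$.

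(b) Let $n=2k$. Let $y$ equal $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each, and put $f=y^2-1$. For an independent standard Gaussian $g\in\mathbb R^{n-1}$, set

$$s=\big(y,\ (1+f/\sqrt n)^{1/2}g\big).$$

This vector has mean zero and identity covariance. For symmetric $B$ with blocks $B_{11},B_{12},B_{22}$,

$$s^\top Bs-\operatorname{tr}B=fB_{11}+2y\big(1+\tfrac f{\sqrt n}\big)^{1/2}B_{12}g+\big(1+\tfrac f{\sqrt n}\big)(g^\top B_{22}g-\operatorname{tr}B_{22})+\tfrac{f}{\sqrt n}\operatorname{tr}B_{22}.$$

Since $|\operatorname{tr}B_{22}|\le\sqrt n\|B\|_F$, this has $L^p$ norm at most $C(\sqrt p\|B\|_F+p\|B\|)$. So $s$ is Hanson–Wright with an absolute constant.

Rescaling rows does not change $P$. We may thus replace $S$ by $[z,\ \Omega]$, where $z_i=y_i(1+n^{-1/2})^{-1/2}$ and $\Omega$ is an independent $k\times(n-1)$ Gaussian matrix. Then $P_{11}=\omega/(1+\omega)$ with $\omega=z^\top(\Omega\Omega^\top)^{-1}z$. By rotation invariance, $P_{11}$ has the law of $X/(X+Y)$, where $X=\|z\|^2$ and $Y\sim\chi_k^2$ are independent.

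Both variables have variance $O(k)$, and $\mathbb EX=k/(1+n^{-1/2})$. The ratio is bounded, so it differs from its linearization at the mean by at most $C((X-\mathbb EX)^2+(Y-\mathbb EY)^2)/k^2$. Hence $\mathbb E[P_{11}]=1/(2+n^{-1/2})+O(1/k)$, whereas $\bar P_{11}=1/2$.

(c) Let $A$ be $2k\times2k$ with $\sigma_2=\dots=\sigma_{2k}=1$. Let its top left singular vector be $(e_1+e_2)/\sqrt2$, and let $v$ be its top right singular vector. With probability $2^{-k}$ we have $SAv=0$, so $v^\top\mathbb E[P_\perp]v\ge2^{-k}$. As $\sigma_1\to\infty$, the quadratic forms of $\bar P_\perp$, $T$ and $\Gamma$ at $v$ tend to zero, while $r_k\to k(k-1)/(2k-1)$. ∎

## 5 Conclusions

For sketches with independent sub-gaussian entries, the ridge-type surrogate has error of order $1/r_k$ on both sides of the stable rank, and its leading error is the explicit matrix $\Gamma$. We do not claim that the remainder $r_k^{-3/2}$ is sharp, and we expect the true order to be $r_k^{-2}$. It is also open whether the exceptional probability can be reduced to $e^{-ck}$ when $r_k\ll k$.

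## Appendix A. Proof of Theorem 2

A *state* is a pair $(A,j)$ with $1\le j<\operatorname{rank}A$. We attach to it all the quantities of Section 1.1, with $j$ in place of $k$, and write $R$ for its surrogate (1). We also put

$$D=T/N,\quad F=H-H^2,\quad\eta=\frac\beta j,\quad\alpha=\frac{\operatorname{tr}H^2}{j^2}=\frac{j-N}{j^2},\quad\nu=\frac1N-\frac1j .$$

The SVD gives the following facts, which we use freely:

$$GG^\top=F,\quad\operatorname{tr}F=N,\quad\operatorname{tr}H=j,\quad\|H\|=\beta,\quad\|H\|_F^2\le\beta j,\quad\mu_i\le\eta,\quad\alpha\le\eta\le\tfrac1j\le\tfrac1N .$$

For $j=0$ we set $\gamma=0$, $R=I$ and $T=\Gamma=0$. Constants $C,c$ depend only on $K$ and may change between occurrences.

### A.1 Adding one row

Fix a state. Rescaling $A$ changes only $\gamma$, so in Sections A.1–A.3 we assume $\gamma=1$. Let $s$ be a new row. If $x=A^\top s\ne0$, put $u=x/\|x\|$ and $A'=A(I-uu^\top)$. Then $\operatorname{rank}A'=\operatorname{rank}A-1>j-1$. Primes refer to the pair $(A',j-1)$.

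**Lemma 1.** *We have $\gamma'=1-h$ for some $h\in[0,1]$. Define*

$$J=(I-hH)^{-1},\quad q=s^\top HJs,\quad Z=hJ-\frac{Jss^\top J}{q},\quad Y=(I+HZ)G,\quad M=H+HZH .$$

*Then*

$$R'-uu^\top-R=G^\top ZG,\qquad\operatorname{tr}(G^\top ZG)=h\operatorname{tr}(FJ)-\frac{s^\top FJ^2s}{q}=0, \tag{7}$$

$$G'=\sqrt{\gamma'}\,Y,\qquad H'=\gamma'M,\qquad\gamma'\operatorname{tr}M=j-1. \tag{8}$$

*Proof.* For any $h\in[0,1]$, let $R_h=(I+(1-h)A^\top A)^{-1}$. Then

$$(I+(1-h)A'^\top A')^{-1}-uu^\top=R_h-\frac{R_hxx^\top R_h}{x^\top R_hx}.$$

Indeed, both sides are symmetric, annihilate $x$, and invert the compression of $R_h^{-1}$ to $x^\perp$. The SVD gives

$$R_h=R+hG^\top JG,\qquad AR_h=JG,\qquad AR_hA^\top=HJ.$$

So the right side above equals $R+G^\top ZG$.

The equation $\operatorname{tr}R'=n-j+1$ that defines $\gamma'$ is therefore equivalent to $\operatorname{tr}(G^\top ZG)=0$. By the first display, this trace is continuous and strictly increasing in $h$. It is nonpositive at $h=0$ and equals $j-1\ge0$ at $h=1$. This proves (7).

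Finally, $AG^\top=H$ gives $A'R'=A(R+G^\top ZG)=Y$ and $A'R'A'^\top=M$. This proves (8). ∎

Define

$$\xi=\frac{s^\top Hs}{j}-1,\qquad\chi=\frac{s^\top Fs}{N},\qquad\delta_M=\frac{\operatorname{tr}M}{j}-1,\qquad\delta_Y=\frac{\|Y\|_F^2}{N}-1.$$

For a small absolute constant $c_0\le1/16$, let

$$\mathcal G=\{|\xi|\le\tfrac12,\ \eta(1+\chi)\le c_0\}.$$

Until the end of Section A.3, $s$ is $K$-Hanson–Wright and $\eta\le\eta_0$, for a small constant $\eta_0=\eta_0(K)$.

**Lemma 2.** *We have $\Pr(\mathcal G^c)\le4e^{-c/\eta}\le\frac12$. On $\mathcal G$, we have $x\neq0$ and*

$$h\le8\chi/j,\qquad h\beta\le\tfrac12,\qquad q\ge j/2,\qquad|\delta_M|+|\delta_Y|\le C\eta(1+\chi)\le\tfrac12 .$$

*Proof.* The probability bound follows from Definition 1, using $\|H\|_F^2\le\beta j$ and $\|F\|_F\le N$. On $\mathcal G$ we have $s^\top Hs\ge j/2$. Hence $x\ne0$, and $q\ge j/2$ for every value of $h$.

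Whenever $h\beta\le\frac12$, we have $I\preceq J\preceq2I$, so the trace in (7) is at least $N(h-8\chi/j)$. The value $h_0=\min\{1,8\chi/j\}$ satisfies $h_0\beta\le\frac12$. The trace is thus nonnegative at $h_0$, by this bound if $h_0<1$ and by the proof of Lemma 1 if $h_0=1$. So its root satisfies $h\le h_0$.

The matrices $H,F,J$ commute, and $\|HJs\|^2\le2\beta q$ and $\|G^\top Js\|^2\le4N\chi$. Therefore

$$|\operatorname{tr}(H^2Z)|\le\beta(16\chi+2),\qquad|\operatorname{tr}(FHZ)|\le24\eta\chi N,\qquad\|HZG\|_F\le(16\eta\chi+4\sqrt{\eta\chi})\sqrt N .$$

Since $j\delta_M=\operatorname{tr}(H^2Z)$ and $N\delta_Y=2\operatorname{tr}(FHZ)+\|HZG\|_F^2$, the last claim follows when $c_0$ is small. ∎

### A.2 First-order estimates

Write $\mathbb E_*=\mathbb E[\,\cdot\mid\mathcal G]$. For a scalar random variable $X$ and a deterministic $b\ge0$, we use two notations:

- $X=O(b)$ means $(\mathbb E_*|X|^p)^{1/p}\le C_{p,K}\,b$ for every $p\ge1$.
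- $X=\mathcal C(b)$ means that $X=O(\eta b)$ and $|\mathbb E_*X|\le C\eta^{3/2}b$. Thus $X$ is a nearly centered fluctuation of relative size $\eta$.

For a symmetric random matrix $X$ and a deterministic $B\succeq0$, we write $X=O(B)$ or $X=\mathcal C(B)$ if the scalar statement holds for $v^\top Xv$ with $b=v^\top Bv$, uniformly over deterministic $v$.

By Minkowski's inequality, both notations can be summed, and so they pass to traces. By Hölder's inequality, $O$-bounds multiply. Any $O(\eta^{3/2}b)$ term is $\mathcal C(b)$, and in particular so is any product $O(\eta)\,O(\eta b)$. If a polynomial in $s$ has $L^2$ norm at most $b$, then its means under $\mathbb E$ and $\mathbb E_*$ differ by at most $Cbe^{-c/\eta}\le Cb\eta^2$. We use this whenever we compute such a mean.

**Lemma 3.** *For deterministic symmetric $W$,*

$$G^\top ZG=\mathcal C(T/\beta),\qquad Y^\top WY=G^\top WG+\frac{\operatorname{tr}(H^2W)}{j^2}\,T+\mathcal C(\|W\|T). \tag{9}$$

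*Moreover, $\delta_Y=\alpha+\mathcal C(1)$ and $\gamma'=(1-\frac1j)(1+\mathcal C(1))$. For $j\ge2$,*

$$D'=D+\mathcal C(D),\qquad T'=(1-\tfrac1j)(1+\alpha)T+\mathcal C(T),\qquad\mu_i'=\mu_i+\mathcal C(\mu_i), \tag{10}$$

$$\nu'=\nu+\frac{j}{(j-1)N}\,\zeta,\qquad\text{where }\zeta=\mathcal C(1)\text{ and }|\zeta|\le C\eta(1+\chi)\text{ on }\mathcal G. \tag{11}$$

*Proof.* Let $w,y$ be deterministic vectors. Definition 1 gives $s^\top Bs-\operatorname{tr}B=O(\|B\|_F)$ and $w^\top s=O(\|w\|)$. Since $\|F\|_F^2\le\min\{\beta,N\}N$ and $\|HWH\|_F\le\beta^{3/2}j^{1/2}\|W\|$,

$$\xi=O(\eta^{1/2}),\quad\chi-1=O\big(\min\{1,\sqrt{\beta/N}\}\big),\quad\frac{s^\top HWHs}{j^2}=\frac{\operatorname{tr}(H^2W)}{j^2}+O(\eta^{3/2}\|W\|). \tag{12}$$

By Lemma 2, $\|J-I\|\le2h\beta=O(\eta)$. As $J$ commutes with $H$ and $F$, the definition of $q$ and the trace identity in (7) give

$$j/q=1+O(\eta^{1/2}),\qquad jh=\chi+O(\eta^{1/2}). \tag{13}$$

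The matrix $J$ depends on $s$, so we handle $w^\top Js$ through its Neumann series. The terms of order two and higher are bounded in total by $(h\beta)^2\sum_{l\ge2}2^{2-l}|w^\top(H/\beta)^ls|$. Thus

$$w^\top Js=w^\top s+h\,w^\top Hs+O(\eta^2\|w\|)=w^\top s+O(\eta\|w\|). \tag{14}$$

From (13) and (14),

$$y^\top Zw=\frac{\chi\,y^\top w-(y^\top s)(w^\top s)}{j}+O\Big(\frac{\eta^{1/2}\|y\|\|w\|}{j}\Big)=\mathcal C\Big(\frac{\|y\|\|w\|}{\beta}\Big), \tag{15}$$

because the leading term has mean zero. This proves the first part of (9).

On $\mathcal G$ we have $\|Hs\|^2\le\frac32\beta j$. So (13) and (14) also give

$$HZw=-\frac{w^\top s}{j}Hs+e,\qquad\|e\|=O(\eta\|w\|),\qquad\|HZw\|=O(\eta^{1/2}\|w\|). \tag{16}$$

Now take $w=Gv$, so that $\|w\|^2=v^\top Tv$ and $Yv=w+HZw$. In $v^\top Y^\top WYv$, the cross term $2(HWw)^\top Zw$ is $\mathcal C(\|W\|\|w\|^2)$ by (15). By (16) and (12), the quadratic term is

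$$(w^\top s)^2\,\frac{\operatorname{tr}(H^2W)}{j^2}+O(\eta^{3/2}\|W\|\|w\|^2).$$

Since $|\operatorname{tr}(H^2W)|/j^2\le\eta\|W\|$, this proves the second part of (9).

Taking $W=I$ gives $Y^\top Y=(1+\alpha)T+\mathcal C(T)$, and taking traces gives $\delta_Y=\alpha+\mathcal C(1)$. Since $\|He_i\|^2\le\beta H_{ii}$, (15) gives $M_{ii}=H_{ii}+\mathcal C(H_{ii})$, and hence $\delta_M=\mathcal C(1)$. By (8),

$$\gamma'=\frac{1-1/j}{1+\delta_M},\qquad T'=\gamma'Y^\top Y,\qquad D'=\frac{Y^\top Y}{N(1+\delta_Y)},\qquad\mu_i'=\frac{M_{ii}}{j(1+\delta_M)}.$$

The factors $1+\delta_M$ and $1+\delta_Y$ are at least $\frac12$. Expanding their inverses gives (10) and the formula for $\gamma'$.

Finally, let $\zeta=\frac{1+\delta_M}{1+\delta_Y}-1+\alpha$. It has the stated properties by the above and Lemma 2. Since $N'=\gamma'N(1+\delta_Y)$ and $j(1-\alpha)=j-1+N/j$,

$$\frac1{N'}=\frac{j(1-\alpha+\zeta)}{(j-1)N}=\frac1N+\frac1{j(j-1)}+\frac{j\zeta}{(j-1)N}.$$

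This is (11). ∎

### A.3 Cancellation of the drift

In this section, $s$ has i.i.d. entries as in Theorem 1.

**Lemma 4.** $\ \mathbb E_*[G^\top ZG]=\langle H\rangle/j^2+\langle V\rangle/j+O(\eta^{3/2}D)$.

*Proof.* By (7), $G^\top ZG=\langle Z\rangle=\langle Z-hI\rangle$. It therefore suffices to find the mean of

$$Z-hI=h^2HJ-Jss^\top J/q$$

up to a multiple of the identity.

Let $\varepsilon=\min\{\eta,\ \eta^{3/2}j/N\}$, so that $\eta^{3/2}\le\varepsilon\le\eta$. Since $\eta\sqrt{\beta/N}=\eta^{3/2}\sqrt{j/N}\le\eta^{3/2}j/N$, (12) and (13) give $\beta(h-1/j)=O(\varepsilon)$.

Fix a unit vector $w$. Using (12), (14), the identity $q=s^\top Hs+h\,s^\top H^2Js$ and the bound $\alpha j\le\beta$, we get

$$jh^2\,w^\top HJw=\frac{w^\top Hw}{j}+O(\varepsilon),\qquad w^\top Js=w^\top s+\frac{w^\top Hs}{j}+O(\varepsilon),\qquad\frac qj=1+\xi+\alpha+O(\varepsilon).$$

Both $q/j$ and $1+\xi+\alpha$ are at least $\frac12$, so $j/q=1-\alpha-\xi+\xi^2+O(\varepsilon)$. With $X=w^\top s$, it follows that

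$$j\,w^\top(Z-hI)w=\frac{w^\top Hw}{j}-X^2(1-\alpha-\xi+\xi^2)-\frac{2X\,w^\top Hs}{j}+O(\varepsilon). \tag{17}$$

By independence of the entries,

$$\mathbb E[X\,w^\top Hs]=w^\top Hw,\qquad\mathbb E[X\xi]=\kappa_3\,w^\top\mu,\qquad\mathbb E[X^2\xi]=w^\top\big(2H/j+\kappa_4\operatorname{Diag}\mu\big)w .$$

Since $X$ and $\xi$ are centered,

$$\mathbb E[X^2\xi^2]=\mathbb E\xi^2+2\kappa_3^2(w^\top\mu)^2+j^{-2}\operatorname{cum}(X,X,s^\top Hs,s^\top Hs).$$

By the formula for cumulants of products [LS59], the joint cumulant is a sum over those partitions of the six factors of $s$ that connect all four arguments. A block contributes only if it has at least two elements and all its indices agree. The possible block sizes are $6$, $4+2$, $3+3$ and $2+2+2$. Up to bounded coefficients, the resulting terms are

$$\sum_iw_i^2H_{ii}^2,\quad\sum_iw_iH_{ii}(Hw)_i,\quad\sum_iw_i^2(H^2)_{ii},\quad\sum_{i,l}w_iw_lH_{il}^2,\quad w^\top H^2w,\quad j\sum_iw_i^2(H\mu)_i .$$

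The first five are at most $\beta^2$ in absolute value. For the fourth, this holds because the matrix $(H_{il}^2)$ has row sums at most $\beta^2$. The last term is at most $j\beta\|\mu\|\le\beta^{3/2}j^{1/2}$ in absolute value. After division by $j^2$, all six are $O(\eta^{3/2})$.

Taking the mean in (17) now gives

$$j\,\mathbb E_*[Z-hI]=H/j+V-(1-\alpha+\mathbb E\xi^2)I+O(\varepsilon I).$$

Apply $\langle\cdot\rangle$ and use $\varepsilon/j\le\eta^{3/2}/N$. ∎

**Lemma 5.** $\ \Gamma'=\Gamma-\langle H\rangle/j^2-\langle V\rangle/j+\mathcal C(D)$.

*Proof.* If $j=1$, then $\Gamma'=0$ and $\Gamma-\langle H\rangle-\langle V\rangle=\alpha\langle H\rangle/N=O(\eta^2D)$, as required.

Let $j\ge2$, and write $[W]=Y^\top WY-\operatorname{tr}(Y^\top WY)D'$. By (8),

$$\Gamma'=\gamma'\Big(\frac{[H]+[HZH]}{N(1+\delta_Y)}+[V]+[V'-V]\Big). \tag{18}$$

We will use the following consequence of $D'=D+\mathcal C(D)$. Let $W$ be possibly random, and let $B$ be deterministic with $\|B\|\le C\eta b$. Then

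$$Y^\top WY=G^\top BG+\mathcal C(bT)\quad\Longrightarrow\quad[W]=\langle B\rangle+\mathcal C(bT). \tag{19}$$

Indeed, $\operatorname{tr}(Y^\top WY)=O(\eta bN)$, so replacing $D'$ by $D$ costs $O(\eta^2bT)$. The same argument applies if the condition on $\|B\|$ is replaced by $|\operatorname{tr}(G^\top BG)|\le C\eta bN$.

*The terms $[H]$ and $[V]$.* For deterministic $W$, we claim that $[W]=\langle W\rangle+\mathcal C(\|W\|T)$. Since $[I]=\langle I\rangle=0$, we may subtract a multiple of $I$ and assume $\operatorname{tr}(G^\top WG)=0$. This at most doubles $\|W\|$. The claim then follows from (9) and (19) with $B=W+j^{-2}\operatorname{tr}(H^2W)I$. Thus

$$[H]=\langle H\rangle+\mathcal C(T),\qquad[V]=\langle V\rangle+\mathcal C(\eta T).$$

For the other two terms, fix $v$ and put $w=Gv$ and $y=HZw$, so that $Yv=w+y$. By homogeneity, we may assume $\|w\|=1$.

*The term $[HZH]$.* We have

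$$v^\top Y^\top HZHYv=h\,(w+y)^\top H^2J(w+y)-\frac{(s^\top JH(w+y))^2}{q}.$$

The first summand is $\chi\|Hw\|^2/j+O(\eta^{3/2})$. For the second, (12) gives $\|Hs\|^2/j=\alpha j+O(\beta\eta^{1/2})$. Also $\|Hs\|\,\eta=O(\beta\eta^{1/2})$. So (14) and (16) yield

$$s^\top JH(w+y)=s^\top(H-\alpha jI)w+O(\beta\eta^{1/2}).$$

The whole expression is therefore

$$\frac{\chi\|Hw\|^2-(s^\top(H-\alpha jI)w)^2}{j}+O(\eta^{3/2}).$$

The fraction is $O(\eta)$ and has mean $w^\top(2\alpha H-\alpha^2jI)w$. By (19), $[HZH]=2\alpha\langle H\rangle+\mathcal C(T)$.

*The term $[V'-V]$.* Let $z=\mu'-\mu$, so that $z_i=\mathcal C(\mu_i)$. By (15), $y_i=(He_i)^\top Zw=O(\sqrt{\eta\mu_i})$. Since $\mu_i\le\eta$ and $\sum_i\mu_i=1$,

$$\sum_iz_iw_i^2=\mathcal C(\eta),\qquad\sum_i|z_i|w_i^2=O(\eta^2),\qquad\sum_i|z_i|y_i^2=O(\eta^3).$$

By Cauchy–Schwarz, $\sum_iz_iw_iy_i=O(\eta^{5/2})$. Hence $(w+y)^\top\operatorname{Diag}(z)(w+y)=\mathcal C(\eta)$.

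Next, $\|\mu\|\le\eta^{1/2}$ and $\|z\|=O(\eta^{3/2})$, so $\|\mu'\mu'^\top-\mu\mu^\top\|=O(\eta^2)$. Together with $\|y\|=O(\eta^{1/2})$ and $z^\top w=\mathcal C(\eta^{1/2})$, this gives

$$(w+y)^\top(\mu'\mu'^\top-\mu\mu^\top)(w+y)=2(\mu^\top w)(z^\top w)+O(\eta^{5/2})=\mathcal C(\eta).$$

By (19) with $B=0$, we get $[V'-V]=\mathcal C(\eta T)$.

Substitute these estimates into (18). Using Lemma 3 for $\gamma'$ and $\delta_Y$, and $\eta T\preceq D$, we obtain

$$\Gamma'=\Big(1-\frac1j\Big)\Big((1+\alpha)\frac{\langle H\rangle}{N}+\langle V\rangle\Big)+\mathcal C(D).$$

To finish, note that $(1-\frac1j)(1+\alpha)=1-N/j^2-\alpha/j$ and $\alpha\langle H\rangle/(jN)=O(\eta^2D)$. ∎

### A.4 Control of the whole process

We return to the original pair $(A,k)$ and write $d=r_k$. Let $\mathcal F_t$ be generated by the first $t$ rows of $S$. Recall that $P_t$ projects onto the span of the first $t$ rows of $SA$, and that $A_t=A(I-P_t)$. A subscript $t$ refers to the pair $(A_t,j)$, where always $j=k-t$.

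For a constant $L$ chosen below, let $\bar\eta_j=\min\{1/j,\ L/d\}$. Let $\mathcal E_0$ be the sure event, and define

$$\mathcal E_{t+1}=\mathcal E_t\cap\{\eta_t\le\bar\eta_j\}\cap\mathcal G_t,\qquad\mathcal E=\mathcal E_k .$$

Here $\mathcal G_t$ is the event $\mathcal G$ for the state at time $t$ and row $t+1$. We take $d\ge L/\eta_0$, so that the preceding lemmas apply conditionally on $\mathcal F_t$. On $\mathcal E_{t+1}$, we have $P_{t+1}=P_t+uu^\top$ and $A_{t+1}=A_t'$. By induction, $\operatorname{rank}A_t>k-t$ on $\mathcal E_t$, so all these objects are well defined.

**Lemma 6.** *There is a constant $L$ such that $\Pr(\mathcal E^c)\le e^{-cd}$ whenever $d\ge C$.*

*Proof.* We choose first a small constant $\delta\le1/8$, then $L\ge4/\delta$, and then the lower bound on $d$.

By Lemma 2, the probability that the first failure comes from some $\mathcal G_t$ is at most

$$\sum_{j\ge1}4e^{-c\max\{j,\,d/L\}}\le Ce^{-c'd}.$$

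Let $\operatorname{sr}$ denote the stable rank. We always have $\eta_t\le1/j$, and (3) gives $\eta_t\le1/\operatorname{sr}(A_t)$. So the condition $\eta_t\le\bar\eta_j$ can fail only if

$$j<d/L\qquad\text{and}\qquad\operatorname{sr}(A_t)<d/L. \tag{20}$$

*Case 1: $k\le\delta d$.* Here $\beta=N/d\le\delta$. Since $\gamma\|A\|_F^2\ge k\ge N$ and $\gamma\|A\|^2=\beta/(1-\beta)$, we have $r\ge(1-\delta)d$. Also $\|A_t\|\le\|A\|$ and $\|A_t\|_F^2\ge\|A\|_F^2-k\|A\|^2$. Hence $\operatorname{sr}(A_t)\ge r-k\ge d/2$, which rules out (20).

*Case 2: $k>\delta d$.* Let $j_0=\lfloor\delta d\rfloor$ and $t_0=k-j_0$. We first show that

$$\Pr\big(\mathcal E_{t_0}\cap\{\nu_{t_0}>2/d\}\big)\le e^{-cd}. \tag{21}$$

Initially, $\nu_0=\operatorname{tr}H^2/(kN)\le1/d$. For $t<t_0$, let $X_t=d(\nu_{t+1}-\nu_t)$ on the event $\mathcal E_{t+1}\cap\{\nu_0,\dots,\nu_t\le2/d\}$, and let $X_t=0$ otherwise. On that event, $d/N_t=d\nu_t+d/j\le2+1/\delta$. By (11),

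$$|X_t|\le C(1+\chi_t)/j,\qquad|\mathbb E[X_t\mid\mathcal F_t]|\le Cj^{-3/2}.$$

Since $j>\delta d$, the conditional means sum to at most $Cd^{-1/2}\le\frac12$.

By Definition 1, $\chi_t$ has bounded sub-exponential norm given $\mathcal F_t$. So $\tilde X_t=X_t-\mathbb E[X_t\mid\mathcal F_t]$ satisfies

$$\mathbb E[e^{\lambda\tilde X_t}\mid\mathcal F_t]\le e^{C\lambda^2/j^2}\qquad\text{for }0\le\lambda\le cj.$$

Taking $\lambda$ to be a small multiple of $d$ gives

$$\Pr\Big\{\sum_t\tilde X_t\ge\tfrac12\Big\}\le e^{-\lambda/2+C\lambda^2/d}\le e^{-cd}.$$

On the event in (21), the sum $\sum_tX_t$ telescopes up to the first time that $\nu$ exceeds $2/d$, so it exceeds $1$. This proves (21).

Now condition on $\mathcal F_{t_0}$, and suppose that $\mathcal E_{t_0}$ holds and $\nu_{t_0}\le2/d$. Rescale $A$ so that $\gamma_{t_0}=1$, and write $B=A_{t_0}$. The numbers $p_i$ of this state satisfy

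$$\sum_ip_i=j_0,\qquad\sum_ip_i^2=\nu_{t_0}j_0N_{t_0}\le2\delta j_0.$$

For $t\ge t_0$, the matrix $B-A_t$ has rank at most $j_0$. By the Eckart–Young theorem and Cauchy–Schwarz,

$$\|A_t\|_F^2\ge\sum_{i>j_0}\sigma_i^2(B)\ge\sum_{i>j_0}p_i\ge(1-\sqrt{2\delta})j_0\ge j_0/2. \tag{22}$$

Split the SVD of $B$ as $B_1+B_2$, where $B_1$ contains the singular values above $1$. Then

$$\operatorname{rank}B_1\le8\delta j_0,\qquad\|B_2\|\le1,\qquad\|B_2\|_F^2\le2j_0.$$

Let $S_0$ consist of the next $l=\lceil j_0/2\rceil$ rows of $S$. These rows are independent and isotropic, and they are sub-gaussian by Definition 1 applied to rank-one matrices. For such a matrix and any bounded set $\mathcal T$, the matrix deviation inequality [LMPV17] states that, with probability at least $1-2e^{-z^2}$,

$$\sup_{y\in\mathcal T}\big|\|S_0y\|-\sqrt l\,\|y\|\big|\le C\Big(\mathbb E\sup_{y\in\mathcal T}|g^\top y|+z\sup_{y\in\mathcal T}\|y\|\Big),$$

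where $g$ is standard Gaussian. Apply this with $z=\sqrt{\delta j_0}$ to two sets: the unit sphere of the range of $B_1$, and the image of the unit ball under $B_2$. The Gaussian suprema are at most $\sqrt{8\delta j_0}$ and $\sqrt{2j_0}$, respectively. If $\delta$ is small in terms of $K$, then with probability at least $1-4e^{-\delta j_0}$,

$$\|S_0y\|\ge\tfrac12\sqrt l\,\|y\|\ \text{ on the range of }B_1,\qquad\|S_0B_2\|\le C\sqrt l .$$

Suppose these bounds hold. Let $t\ge t_0+l$, and let $v$ be a unit vector in the range of $I-P_t$. Then $A_tv=Bv$ and $S_0Bv=0$. Hence

$$\|B_1v\|\le\frac{2}{\sqrt l}\|S_0B_1v\|=\frac{2}{\sqrt l}\|S_0B_2v\|\le C,$$

so $\|A_t\|\le C$. With (22), this gives $\operatorname{sr}(A_t)\ge cj_0\ge d/L$ for large $L$.

For $t<t_0+l$, we have $j\ge j_0/2\ge d/L$. Thus (20) never occurs. Adding the failure probabilities, and taking $d$ large to absorb prefactors, proves the lemma. ∎

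### A.5 Complete proof of Theorem 2

We have $N=\beta d$ and, by (3), $N\ge(1-\beta)k$. Therefore $1\le\min\{k,d\}\le2N\le2d$. Splitting the following sum at $j=d$ gives

$$\sum_{j=1}^k\bar\eta_j^{3/2}\le C\min\{k,d\}\,d^{-3/2}\le CNd^{-3/2}\le C. \tag{23}$$

Fix $v\in\mathbb R^n$. For $t<k$, let

$$a_t=v^\top D_tv\,\mathbf 1_{\mathcal E_t},\qquad b_t=v^\top T_tv\,\mathbf 1_{\mathcal E_t}.$$

Then $b_t\le ja_t$, $b_0=Na_0$ and $a_0\le2b_0$. Since $0\le(1-\frac1j)(1+\alpha)\le1$, (10) gives

$$\mathbb E[a_{t+1}^2\mid\mathcal F_t]\le(1+C\bar\eta_j^{3/2})\,a_t^2,\qquad\mathbb E[b_{t+1}^2\mid\mathcal F_t]\le(1+C\bar\eta_j^{3/2})\,b_t^2.$$

By (23), it follows that for all $t<k$,

$$\|a_t\|_{L^2}\le Ca_0,\qquad\|b_t\|_{L^2}\le Cb_0. \tag{24}$$

To prove (5), set $\Psi_t=R_t-P_t$. To prove (6), set $\Psi_t=R_t-P_t+\Gamma_t$. In both cases $\Psi_k=P_\perp$, and $\Psi_0$ is the claimed approximation. Define

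$$U_t=v^\top(\Psi_{t+1}-\Psi_t)v\,\mathbf 1_{\mathcal E_{t+1}},\qquad U=\sum_{t<k}U_t .$$

On $\mathcal E$, we have $U=v^\top(P_\perp-\Psi_0)v$. By (7), the increment of $R_t-P_t$ is the matrix $G^\top ZG$ of the current state.

*The mean of $U$.* In the case of (5), the first part of (9) gives $|\mathbb E[U_t\mid\mathcal F_t]|\le C\bar\eta_j^{1/2}b_t/j$. We use $b_t/j\le a_t$ when $j\le d$, and $\bar\eta_j\le1/j$ when $j>d$. By (24),

$$|\mathbb EU|\le C\min\{k,d\}\,d^{-1/2}a_0+C\sum_{j>d}j^{-3/2}b_0\le Cd^{-1/2}b_0 .$$

In the case of (6), the leading terms of Lemmas 4 and 5 cancel, so $|\mathbb E[U_t\mid\mathcal F_t]|\le C\bar\eta_j^{3/2}a_t$. By (23) and (24),

$$|\mathbb EU|\le CNd^{-3/2}a_0=Cd^{-3/2}b_0 .$$

*Conditioning on $\mathcal E$.* In both cases, these drift bounds, (9) and (for (6)) Lemma 5 give

$$|\mathbb E[U_t\mid\mathcal F_t]|\le Cj^{-3/2}(a_t+b_t),\qquad\mathbb E[U_t^2\mid\mathcal F_t]\le Cj^{-2}(a_t+b_t)^2.$$

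Write $U$ as the sum of its conditional means plus a martingale. Minkowski's inequality for the first part, orthogonality of the increments for the second, and (24) give $\|U\|_{L^2}\le Cb_0$. By Cauchy–Schwarz and Lemma 6,

$$\big|v^\top\big(\mathbb E[P_\perp\mid\mathcal E]-\Psi_0\big)v\big|=\frac{|\mathbb E[U\mathbf 1_{\mathcal E}]|}{\Pr(\mathcal E)}\le2|\mathbb EU|+Ce^{-cd}\,b_0 .$$

Since $b_0=v^\top Tv$ and the event $\mathcal E$ does not depend on $v$, both (5) and (6) follow. ∎
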